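\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\genb}{\overline{\mathrm{gen}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Converse to Stochastic Chaining in the Supersample Setting:\\ Generalization Forces Small Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic bounds show that a learning algorithm generalizes when noisy versions of its output reveal little about the training set. We prove the reverse implication in the supersample setting of conditional mutual information, for algorithms with a square-integrable output in a Euclidean space. Let $\gen^*$ be the largest expected generalization error of the algorithm over all supersamples of $n$ pairs and all losses that are Lipschitz in mean square on the supersample; the loss may depend on the supersample. For every algorithm, randomized or not, the output perturbed by Gaussian noise of standard deviation $\sigma$ carries at most $57\sqrt n\ln(en)\,\gen^*/\sigma$ nats about the choice of the training set. For every deterministic algorithm, the stochastic chaining bound of Zhou, Tian and Liu, evaluated on one explicit Gaussian chain and maximized over supersamples, lies between $\gen^*$ and $C\ln^2(en)\,\gen^*$. The constants do not depend on the dimension. An example shows that no choice of chain reduces the last factor below order $\ln n$; the gap between $\ln n$ and $\ln^2n$ remains open. The proof converts leaked information into a Lipschitz loss on which the algorithm overfits, by means of an optimal transport potential.
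\end{abstract}

\section{Introduction}

\subsection{Motivation}

The mutual information between a training set and the learned hypothesis bounds the generalization error \cite{russo,xu}. The bound becomes much stronger when information is measured at many resolutions \cite{asadi}. Zhou, Tian and Liu \cite{ztl} obtained these resolutions from a \emph{stochastic chain}, a sequence of increasingly noisy versions of the hypothesis modeled on successive refinement source coding. For the estimation of a Gaussian mean, a chain of additive Gaussian channels gives the correct order of the error.

These results say that small information is sufficient for generalization. It is natural to ask whether it is also necessary. If the chained information of an algorithm is large, is there a loss on which that algorithm overfits? There are three difficulties.
\begin{itemize}
\item \textbf{The algorithm is fixed.} The majorizing measure theorem and its information-theoretic versions \cite{liu,liu2,zadik} give matching lower bounds after replacing the algorithm by the worst one with the same output law. They do not say that the given algorithm overfits.
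\item \textbf{A loss is additive.} A generalization gap is a sum of terms, each involving one sample. Mutual information also counts interactions among arbitrarily many samples.
\item \textbf{A loss is regular.} Chaining applies to losses with controlled increments in the hypothesis. The Bayes decoder of the training set detects leaked information, but it need not have such increments.
\end{itemize}
Two examples illustrate the last two points. Suppose the training set is determined by $n$ random signs.
\begin{itemize}
\item \textbf{Example-1}: The algorithm outputs the product of the signs. It leaks one bit, yet for $n\geq2$ the output is independent of each single sample, and the error is zero for every loss.
\item \textbf{Example-2}: The algorithm applies an arbitrary bijection of $\{\pm1\}^n$ to the signs. Order $n$ nats survive the addition of unit noise, but nearby outputs may come from unrelated training sets, so inverting the bijection is far from Lipschitz.
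\end{itemize}

\subsection{Main contribution: a converse for each algorithm}

We work in the supersample setting of Steinke and Zakynthinou \cite{sz}, in which $n$ pairs of data points are fixed and a vector $R$ of random signs selects one training point from each pair. The combination of stochastic chaining with this setting is among the directions proposed in \cite{ztl}. The output $W$ is a square-integrable vector in $\Rb^p$. We consider all losses that are Lipschitz in the empirical metric of the supersample, which is the metric used in \cite{ztl} to recover the VC bound.

The difficulties in both examples disappear once some pairs are \emph{frozen}, that is, replaced by two copies of one of their points. The result is another supersample, so a distribution-free guarantee already covers it. Write $\gen^*$ for the worst expected error of the algorithm over supersamples and such losses. We prove the following.
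\begin{enumerate}
\item Every algorithm satisfies $I(R;W+\sigma N)\leq57\sqrt n\ln(en)\,\gen^*/\sigma$ on every supersample, where $N$ is standard Gaussian (Theorem \ref{thm:info}). This reverses the conditional mutual information bound.
\item For every deterministic algorithm, the worst-case bound given by the Gaussian stochastic chain is within a factor $C\ln^2(en)$ of $\gen^*$ (Theorem \ref{thm:chain}). No other argument valid for the same supersamples and losses can gain more than this factor.
\item For some deterministic algorithms, every stochastic chain loses a factor of order $\ln n$ (Proposition \ref{prop:gap}).
\end{enumerate}
The first two statements also hold for each supersample separately, in terms of its frozen versions alone.

The main idea is to compare the joint law of the signs and the output with the product of its marginals. After smoothing, their relative entropy is bounded by a quadratic transport cost. This cost is certified by a potential with a Lipschitz gradient, regardless of how irregular the algorithm is. When the signs are revealed in random order, the increments of the potential become additive Lipschitz losses.

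The converse concerns the class of losses on which the chaining bound is valid. It does not assert that the bound is tight for one prescribed loss, and the loss that it produces depends on the supersample.

\subsection{Related works}

Chained information bounds were developed in \cite{asadi,hafez,ztl,clerico,chu}. Liu \cite{liu,liu2} characterized, up to constants, the largest value of a Gaussian process at a random index with a prescribed law and information budget. Zadik \cite{zadik} related Gaussian width to the area under the minimum mean-square error curve, using an identity close to one of Pathak and Zhivotovskiy \cite{pz}; see also \cite{iesg}. Lemma \ref{lem:width} below is taken in substance from this line of work. The new step is a lower bound on the error of the \emph{given} algorithm by its own information.

Converses for a given algorithm are known in special cases. Leave-one-out information characterizes the risk of interpolating classifiers in several regimes \cite{loo}. In stochastic convex optimization, accurate learners must have large information on certain problems \cite{limit,livni,attias}, and Attias et al.\ \cite{attias} construct a tracing attack on such a problem. Theorem \ref{thm:info} can be read as a general statement of this kind: information that survives noise always yields a Lipschitz membership attack, once some of the other samples are known.

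Several ingredients are borrowed. Lemma \ref{lem:potential} rests on the comparison of the Wasserstein and Zolotarev distances due to Bo{\l}botowski and Bouchitt\'e \cite{bb}; we include a short proof by a regularization in the style of Lasry and Lions \cite{ll}. Lemma \ref{lem:hybrid} uses the coordinatewise comparison of channels familiar from K\"orner and Marton \cite{km}. Random restrictions were used by Eldan, Kindler, Lifshitz and Minzer \cite{eklm} to pass from first-order Fourier coefficients to isoperimetric inequalities for Boolean functions.

\subsection{Organization of the paper}

Section \ref{sec:notation} fixes the setting. Section \ref{sec:main} states the results and discusses them, Section \ref{sec:examples} studies two examples, and Section \ref{sec:conclusion} concludes. The main proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:notation}

Norms are Euclidean unless marked otherwise, and information is in nats. The symbols $N,N'$ denote standard Gaussian vectors independent of the other variables. The constants $c,C>0$ are universal.

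\subsection{Generalization error}

An algorithm maps $n$ data points to a possibly random $W\in\Rb^p$. We assume that $\Eb\|W\|^2<\infty$ for every input. A \emph{supersample} is a list of pairs $z=(z_i^+,z_i^-)_{i\in[n]}$. The two points of a pair may coincide. We regard the position $i$ as part of a data point, so that points in different pairs are distinct; for data drawn from a nonatomic distribution they are distinct anyway.

Let $R$ be uniform on $\{\pm1\}^n$, and run the algorithm on $(z_i^{R_i})_{i\in[n]}$. For a loss $\ell$, the gap between the test and training errors of a hypothesis $w$ is
\begin{align}
\gen_R(z,\ell,w):=\frac1n\sum_{i=1}^nR_i\big(\ell(w,z_i^-)-\ell(w,z_i^+)\big).
\end{align}
If $z$ consists of $2n$ i.i.d.\ points, the average over $z$ of $\Eb\,\gen_R(z,\ell,W)$ is the usual expected generalization error. The average of $I(R;W)$ is the conditional mutual information of \cite{sz}. From now on $z$ is fixed in all expectations and information quantities.

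\begin{definition}[Admissible loss]
A loss is admissible on $z$ if, for all $w,v\in\Rb^p$,
\begin{align}
\frac2n\sum_{i=1}^n\sum_{s\in\{+,-\}}\big(\ell(w,z_i^s)-\ell(v,z_i^s)\big)^2\leq\|w-v\|^2.
\end{align}
The worst-case errors of the algorithm are
\begin{align}
\genb(z):=\sup_{\ell\text{ admissible on }z}\Eb\,\gen_R(z,\ell,W),\qquad\gen^*:=\sup_z\genb(z).
\end{align}
\end{definition}

Every loss that is $\frac12$-Lipschitz in $w$ is admissible. We have
\begin{align}
\sqrt n\,\genb(z)=\sup\big\{\Eb\ip R{\phi(W)}:\ \phi:\Rb^p\to\Rb^n\text{ is 1-Lipschitz}\big\}.\label{eq:lip}
\end{align}
Indeed, an admissible loss gives the 1-Lipschitz map $\phi_i(w)=(\ell(w,z_i^-)-\ell(w,z_i^+))/\sqrt n$. Conversely, a 1-Lipschitz $\phi$ gives the admissible loss $\ell(w,z_i^\pm)=\mp\frac{\sqrt n}2\phi_i(w)$. If $z_i^+=z_i^-$, then $R_i$ is independent of $W$, and we first replace $\phi_i$ by zero.

\begin{definition}[Freezing]
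For $A\subseteq[n]$ and $r\in\{\pm1\}^n$, the supersample $z[A,r]$ is obtained by replacing both points of each pair $i\notin A$ by $z_i^{r_i}$. For $m\in[n]$, put
\begin{align}
g_m(z):=\Eb\,\genb(z[A,R]),
\end{align}
where $A$ is a uniformly random set of size $m$, independent of $R$.
\end{definition}

Thus $g_n(z)=\genb(z)$ and $0\leq g_m(z)\leq\gen^*$. On $z[A,r]$, the pair $(R_A,W)$ has the law that it has on $z$ conditionally on $R_{A^c}=r_{A^c}$.

\subsection{Stochastic chains}

The following is the definition of \cite{ztl}, with end conditions that do not refer to a particular loss.

\begin{definition}[Stochastic chain]
A sequence $\{W_k\}_{k\in\mathbb Z}$ of square-integrable vectors in $\Rb^p$ is a stochastic chain for $(R,W)$ if 1) $W_k\to W$ in $L^2$ as $k\to\infty$, 2) $W_k$ converges in $L^2$ to a vector independent of $R$ as $k\to-\infty$, and 3) $R\leftrightarrow W\leftrightarrow W_k\leftrightarrow W_{k-1}$ is a Markov chain for each $k$. Its cost is
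\begin{align}
\cost(\{W_k\}):=\sum_k\sqrt{\Eb\|W_k-W_{k-1}\|^2}\sqrt{2I(R;W_k)}.
\end{align}
\end{definition}

We use the main inequality of \cite{ztl} in the following form. Let $X$ be a centered process on $\Rb^p$ with $\Eb e^{\lambda(X_w-X_v)}\leq e^{\lambda^2\|w-v\|^2/2}$ for all $\lambda,w,v$. Suppose that $X\leftrightarrow W\leftrightarrow W_k\leftrightarrow W_{k-1}$ is Markov for each $k$, and that $\Eb X_{W_k}$ tends to $\Eb X_W$ as $k\to\infty$ and to $0$ as $k\to-\infty$. Then
\begin{align}
\Eb X_W\leq\sum_k\sqrt{\Eb\|W_k-W_{k-1}\|^2}\sqrt{2I(X;W_k)}.\label{eq:ztl}
\end{align}
Taking $X_w=\ip R{\phi(w)}$ in \eqref{eq:lip} shows that every stochastic chain satisfies
\begin{align}
\genb(z)\leq\cost(\{W_k\})/\sqrt n.\label{eq:direct}
\end{align}

\subsection{Gaussian successive refinement}

Suppose that the algorithm is deterministic, so that $W$ takes finitely many values. Let $(\beta_t)_{t\geq0}$ be an independent standard Brownian motion in $\Rb^p$. The \emph{Gaussian chain} is
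\begin{align}
Y_k:=W+\beta_{4^{-k}},\qquad W_k:=\Eb[W\mid Y_k].\label{eq:gauss}
\end{align}
For a Gaussian $W$, the same formula gives the chain used for mean estimation in \cite{ztl}.

The vector $W_k$ depends only on the projection of $Y_k$ onto the affine hull of the support of $W$. It determines this projection, since the posterior mean is the gradient of a strictly convex function on that hull. This gives the Markov property. The two limits are $W$ and $\Eb W$. We denote the resulting bound \eqref{eq:direct} by $\mathsf B(z):=\cost(\{W_k\})/\sqrt n$.

\section{Main results}\label{sec:main}

\subsection{Main theorems}

The first theorem bounds information by generalization error.

\begin{theorem}\label{thm:info}
For every algorithm with square-integrable output in $\Rb^p$, every supersample $z$ and every $\sigma>0$,
\begin{align}
I(R;W+\sigma N)\leq\frac{57\sqrt n}\sigma\sum_{m=1}^n\frac{g_m(z)}m\leq\frac{57\sqrt n\ln(en)}\sigma\,\gen^*.
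\end{align}
\end{theorem}

The second theorem shows that the Gaussian chain determines the worst-case error up to logarithmic factors.

\begin{theorem}\label{thm:chain}
For every deterministic algorithm with output in $\Rb^p$ and every supersample $z$,
\begin{align}
\max_mg_m(z)\leq\mathsf B(z)\leq C\ln(en)\sum_{m=1}^n\frac{g_m(z)}m.\label{eq:two}
\end{align}
In particular,
\begin{align}
\gen^*\leq\sup_z\mathsf B(z)\leq C\ln^2(en)\,\gen^*.
\end{align}
\end{theorem}

A randomized algorithm is covered by Theorem \ref{thm:chain} after conditioning on its seed, provided that the loss may depend on the seed.

Both theorems come from an inequality on the discrete cube. Let $R$ be uniform on $\{\pm1\}^n$, and let $W\in\Rb^p$ be square-integrable and jointly distributed with $R$ in an arbitrary way. Define
\begin{align}
F_m(W):=\Eb\Big[\sup_\phi\Eb\big[\ip{R_A}{\phi(W)}\,\big|\,A,R_{A^c}\big]\Big],\qquad S(W):=\sum_{m=1}^n\frac{F_m(W)}m.
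\end{align}
Here $A$ is a uniformly random set of size $m$, independent of $(R,W)$, and $\phi:\Rb^p\to\Rb^A$ ranges over 1-Lipschitz maps.

\begin{theorem}\label{thm:cube}
For every such pair $(R,W)$ and every $\sigma>0$,
\begin{align}
I(R;W+\sigma N)\leq57\,S(W)/\sigma.
\end{align}
\end{theorem}

Theorem \ref{thm:cube} is proved in Appendix \ref{app:cube}. Applying \eqref{eq:lip} to the frozen supersamples gives $F_m(W)=\sqrt n\,g_m(z)$. Together with $\sum_m1/m\leq\ln(en)$, this proves Theorem \ref{thm:info}. Theorem \ref{thm:chain} is proved in Appendices \ref{app:width} and \ref{app:chain}, together with the following consequence.

\begin{corollary}\label{cor:uc}
For every deterministic algorithm with output in $\Rb^p$, supersample $z$ and $\delta\in(0,1)$, there is a finite set $K\subset\Rb^p$, not depending on $R$ or on the loss, such that $\Pb(W\in K)\geq1-\delta$ and, for every loss $\ell$ admissible on $z$,
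\begin{align}
\Eb\max_{w\in K}\gen_R(z,\ell,w)\leq C\ln^2(en)\,\gen^*/\delta.
\end{align}
\end{corollary}

\subsection{Relations to existing results}

\paragraph{Connection to uniform convergence:} An algorithm can generalize for a particular loss although uniform convergence over its typical outputs fails \cite{nk}. Corollary \ref{cor:uc} shows that, for deterministic algorithms in the supersample setting, this separation is at most polylogarithmic once generalization is required for all supersamples and all admissible losses.

\paragraph{Connection to Boolean isoperimetry:} Let $W$ be the indicator of a set of measure $q\in(0,\frac12]$ in the cube, and let $s(R)$ count the coordinates whose flip changes $W$. Writing $\Eb[R_iW\mid R_{A^c}]$ as the average of a discrete derivative and using Jensen's inequality gives $F_m(W)\leq\frac12\sqrt{m/n}\,\Eb\sqrt{s(R)}$. Hence $S(W)\leq\Eb\sqrt{s(R)}$.

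At $\sigma^{-2}=16\ln(1/q)$, thresholding recovers $W$ with error probability at most $q^2$. Thus $I(R;W+\sigma N)\geq h_b(q)-h_b(q^2)\geq cq\ln(1/q)$, where $h_b$ is the binary entropy. Theorem \ref{thm:cube} now gives
\begin{align}
\Eb\sqrt{s(R)}\geq cq\sqrt{\ln(1/q)},
\end{align}
which is the two-sided form of Talagrand's isoperimetric inequality \cite{tal}. This is the case of a single output bit.

\paragraph{Discussion on freezing:} In Example-1, $\genb(z)=0$ while $I(R;W+\sigma N)>0$. So the first inequality of Theorem \ref{thm:info} cannot use $\genb(z)$ alone. Also, by the first inequality of \eqref{eq:two}, the chaining bound on $z$ controls the errors on its random frozen versions. A converse must therefore take these errors into account.

\section{Two examples: mean estimation and nested parity checks}\label{sec:examples}

\subsection{Estimating a mean}

Let the data lie in $\Rb^p$, and let $W$ be the sample mean. Then $W=w_0+DR$, where the $i$th column of $D$ is $(z_i^+-z_i^-)/(2n)$. Let $s_j$ be the singular values of $D$, and put $\|D\|_*=\sum_js_j$.

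Taking $\phi$ to be the transpose of the polar factor of $D$ in \eqref{eq:lip} gives $\sqrt n\,\genb(z)\geq\|D\|_*$. On the other hand,
\begin{align}
\int_0^\infty I(R;W+\sigma N)\,d\sigma\leq\sum_j\int_0^\infty\frac12\ln\Big(1+\frac{s_j^2}{\sigma^2}\Big)d\sigma=\frac\pi2\|D\|_*.
\end{align}
Lemma \ref{lem:width} therefore yields
\begin{align}
\|D\|_*/\sqrt n\leq\genb(z)\leq\mathsf B(z)\leq4\pi\|D\|_*/\sqrt n.
\end{align}
Neither freezing nor a logarithmic factor is needed here. The order-wise tightness found in \cite{ztl} for a scalar Gaussian mean thus holds, over admissible losses, for all data and in all dimensions.

Now consider the scrambled output of Example-2, $W=\Pi(R)$ for a bijection $\Pi$ of the cube. No explicit attack is available, but the theorem still provides one. The vector $W$ is uniform on the cube, so $I(R;W+N)\geq n/5$ and $S(W)\geq n/285$. Since $\|W\|=\sqrt n$, we have $F_m(W)\leq\sqrt{mn}$, and the terms with $m\leq\epsilon n$ contribute at most $2\sqrt\epsilon\,n$ to $S(W)$. Taking $\epsilon$ to be a small constant shows that $F_m(W)\geq cn$ for some $m$. Whatever the bijection, a 1-Lipschitz function of the output therefore has correlation of order $n$ with the unfrozen signs. This is the same order as without scrambling.

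\subsection{Nested parity checks}

Let each position carry one bit of data. Let $x\in\mathbb F_2^n$ be the training bits, and let $H_1,H_2,\ldots$ be binary matrices, where $H_j$ consists of the first $r_j$ rows of one common matrix. The algorithm outputs
\begin{align}
W=\big(r_j^{-1/2}e_{H_jx}\big)_j,\label{eq:hash}
\end{align}
where the $j$th block is a scaled standard basis vector indexed by the syndrome $H_jx$.

Take $r_j$ to grow geometrically. Each block then contributes a constant to the cost of any chain. However, a block can be exploited by an additive loss only when the number of unfrozen pairs is comparable to $r_j$. With many more unfrozen pairs, the syndrome is independent of almost every single bit. With far fewer, the block is too small to matter. Appendix \ref{app:gap} makes this precise.

\begin{proposition}\label{prop:gap}
For all sufficiently large $n$ there is a deterministic algorithm with $\gen^*\leq5/\sqrt n$, and a supersample on which every stochastic chain gives a bound \eqref{eq:direct} of at least $c\ln n/\sqrt n$.
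\end{proposition}

\section{Conclusion}\label{sec:conclusion}

In the supersample setting, an algorithm that generalizes for all supersamples and all admissible losses must leak little information through Gaussian noise. For deterministic algorithms, the Gaussian stochastic chain consequently characterizes the worst-case error up to a factor $O(\ln^2n)$, and a factor of order $\ln n$ is unavoidable. We have not determined the exact power of the logarithm. It also remains to find a corresponding converse for i.i.d.\ data in which the loss depends only on the data distribution.

\appendix

\section{Proof of Theorem \ref{thm:cube}}\label{app:cube}

Put $Y=W+\sigma N$. Let $G_i=R_i|\tilde N_i|$, where $\tilde N$ is a further independent standard Gaussian vector. Then $G$ is standard Gaussian and $R_i=\sign(G_i)$. Put $\xi=4G+N'$.

\subsection{From erasures to a smooth potential}

\begin{lemma}\label{lem:hybrid}
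Fix $B\subseteq[n]$. Let $B'$ contain each element of $B$ independently with probability $1/2$, independently of $(R,Y)$. Then $I(R_{B'};Y\mid B')\leq I(\xi_B;Y)$.
\end{lemma}

\begin{proof}
The left side is the information in the outputs of erasure channels applied to the signs in $B$. Replace these channels one at a time by the channels $R_i\mapsto\xi_i$. At step $i$, let $O$ be the output for coordinate $i$, and let $V$ collect the other outputs. Since $O$ and $V$ are independent,
\begin{align}
I(O,V;Y)=I(V;Y)+I(O;Y,V).
\end{align}
The first term does not change in this step.

Put $b=\Eb[R_i\mid Y,V]$. The divergence of a sign with mean $b$ from a uniform sign is
\begin{align}
\kappa(b)=\sum_{k\geq1}\frac{b^{2k}}{2k(2k-1)}\in\Big[\frac{b^2}2,\ b^2\ln2\Big].
\end{align}
For the erasure channel, $I(O;Y,V)=\frac12\Eb\kappa(b)\leq\frac{\ln2}2\Eb b^2$. The channel $R_i\mapsto\sign(\xi_i)$ is binary symmetric with correlation $\rho=\frac2\pi\arctan4>0.84$. Hence
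\begin{align}
I(\xi_i;Y,V)\geq\Eb\kappa(\rho b)\geq\frac{\rho^2}2\Eb b^2.
\end{align}
Since $\rho^2>\ln2$, no replacement decreases the information.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $\mu,\nu$ be probability measures on $\Rb^d$ with finite second moments, and let $\gamma$ be the standard Gaussian measure. There is a function $\theta$ with a 2-Lipschitz gradient such that
\begin{align}
D(\mu*\gamma\,\|\,\nu*\gamma)\leq\int\theta\,d\mu-\int\theta\,d\nu.
\end{align}
\end{lemma}

\begin{proof}
By the Knott--Smith theorem \cite[Theorem 2.12]{villani}, there are a coupling $u\sim\nu$, $v\sim\mu$ and a proper lower semicontinuous convex function $\varphi$ with $v\in\partial\varphi(u)$ almost surely. Joint convexity of relative entropy gives
\begin{align}
D(\mu*\gamma\,\|\,\nu*\gamma)\leq\tfrac12\Eb\|u-v\|^2.\label{eq:kl}
\end{align}
Define
\begin{align}
\theta(x):=\min_y\big\{\varphi(y)-\tfrac12\|y\|^2+\|x-y\|^2\big\}=\min_y\big\{\varphi(y)+\tfrac12\|y-2x\|^2\big\}-\|x\|^2.
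\end{align}
If $P$ is the proximal map of $\varphi$, then $\nabla\theta(x)=-(2P-\mathrm{Id})(2x)$. The map $2P-\mathrm{Id}$ is nonexpansive, so $\nabla\theta$ is 2-Lipschitz. In particular, $\theta$ is integrable under both measures.

Choosing $y=u$ gives $\theta(u)\leq\varphi(u)-\frac12\|u\|^2$. The inequality $\varphi(y)\geq\varphi(u)+\ip v{y-u}$ gives $\theta(v)\geq\varphi(u)-\ip uv+\frac12\|v\|^2$. Thus $\theta(v)-\theta(u)\geq\frac12\|u-v\|^2$, and \eqref{eq:kl} completes the proof.
\end{proof}

Fix $B\subseteq[n]$. Apply Lemma \ref{lem:potential} to the law of $(4G_B,W/\sigma)$ and the product of its two marginals, and call the potential $\theta_B$. The relative entropy in the lemma is then $I(\xi_B;Y)$. For $r\in\{\pm1\}^n$ and $w\in\Rb^p$, put
\begin{align}
Q_B(r,w):=\Eb\big[\theta_B(4G_B,w/\sigma)\,\big|\,R=r\big].
\end{align}
Extend $Q_B$ to $r\in[-1,1]^n$ so that it is affine in each coordinate. Setting a coordinate to zero then averages over that sign. The function depends on $r$ only through $r_B$, and the two lemmas give
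\begin{align}
I(R_{B'};Y\mid B')\leq\Eb Q_B(R,W)-\Eb Q_B(0,W).\label{eq:potential}
\end{align}

Let $E\subseteq B$, and let $r$ vanish on $E$ and take values $\pm1$ on $B\setminus E$. Write $\partial_i$ for the derivative in $r_i$, and put $L=8/\sigma$. We claim that
\begin{align}
\sum_{i\in E}\big(\partial_iQ_B(r,w)-\partial_iQ_B(r,v)\big)^2\leq L^2\|w-v\|^2.\label{eq:bessel}
\end{align}
To see this, note that $h(g)=\theta_B(4g,w/\sigma)-\theta_B(4g,v/\sigma)$ is $L\|w-v\|$-Lipschitz in $g$. The $i$th difference in \eqref{eq:bessel} equals $\Eb[\sign(G_i)h(G_B)\mid R_{B\setminus E}=r_{B\setminus E}]$. Conditionally on $G_{B\setminus E}$, the signs of $G_i$, $i\in E$, are orthonormal and centered. Bessel's inequality and the Gaussian Poincar\'e inequality give
\begin{align}
\sum_{i\in E}\Eb\big[\sign(G_i)h(G_B)\mid G_{B\setminus E}\big]^2\leq\mathrm{Var}\big(h(G_B)\mid G_{B\setminus E}\big)\leq L^2\|w-v\|^2.
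\end{align}
Averaging and Jensen's inequality prove \eqref{eq:bessel}.

\subsection{From the potential to additive losses}

Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, independent of everything else. Put $A_s=\{i:U_i\leq s\}$, and let $R^s$ be $R$ with its coordinates in $A_s$ set to zero. Define
\begin{align}
f(s):=\Eb\Big[\sup_\phi\Eb\big[\ip{R_{A_s}}{\phi(W)}\,\big|\,A_s,R_{A_s^c}\big]\Big]=\sum_{m=1}^n\binom nms^m(1-s)^{n-m}F_m(W).
\end{align}
The beta integral gives
\begin{align}
\int_0^1\frac{f(s)}s\,ds=S(W).\label{eq:beta}
\end{align}

\begin{lemma}\label{lem:step}
We have
\begin{align}
I\big(R_{A_{3/4}^c};Y\,\big|\,U\big)\leq L\int_{1/2}^1\frac{f(s)}{\sqrt{s(s-1/2)}}\,ds.
\end{align}
\end{lemma}

\begin{proof}
Take $B=A_{1/2}^c$ and $B'=A_{3/4}^c$, and put $\psi(s)=\Eb Q_B(R^s,W)$ for $s\in[\frac12,1]$. Averaging \eqref{eq:potential} over $B$ bounds the left side of the lemma by $\psi(\frac12)-\psi(1)$.

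Given $B$, its elements belong to $A_s$ independently with probability $2s-1$. The function $Q_B$ is affine in each coordinate, and $\partial_iQ_B$ does not depend on coordinate $i$. Differentiating with respect to these probabilities therefore gives
\begin{align}
-\psi'(s)=2\,\Eb\sum_{i\in B}R_i\,\partial_iQ_B(R^s,W)=\frac1{s-1/2}\,\Eb\sum_{i\in A_s}R_i\,\partial_iQ_B(R^s,W).\label{eq:russo}
\end{align}
In the last sum we used that $\partial_iQ_B=0$ for $i\notin B$.

Given $A_s$, the set $B$ is independent of $(R,W)$, and it contains each $i\in A_s$ with probability $\lambda=(s-\frac12)/s$. For $i\in A_s$, define
\begin{align}
\phi_i(w):=\Eb\big[\partial_iQ_B(R^s,w)\,\big|\,A_s,R_{A_s^c}\big],
\end{align}
which is an average over $B$ alone. By the Cauchy--Schwarz inequality and \eqref{eq:bessel} with $E=B\cap A_s$,
\begin{align}
\|\phi(w)-\phi(v)\|^2\leq\lambda\,\Eb\Big[\sum_{i\in B\cap A_s}\big(\partial_iQ_B(R^s,w)-\partial_iQ_B(R^s,v)\big)^2\,\Big|\,A_s,R_{A_s^c}\Big]\leq\lambda L^2\|w-v\|^2.
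\end{align}
The last expectation in \eqref{eq:russo} equals $\Eb\ip{R_{A_s}}{\phi(W)}$, and so it is at most $\sqrt\lambda\,Lf(s)$. Integrating over $s$ proves the lemma.
\end{proof}

\subsection{Summation over the number of unfrozen signs}

Put $J(t)=I(R_{A_t};Y\mid U,R_{A_t^c})$. Then $J(1)=I(R;Y)$ and $J(t)\leq tn\ln2$. For a fixed set $A$, the chain rule and independence of the signs give
\begin{align}
I(R_A;Y\mid R_{A^c})\geq\sum_{i\in A}I(R_i;Y\mid R_1,\ldots,R_{i-1}).
\end{align}
Averaging over $A=A_t$ gives $J(t)\geq tJ(1)$.

Conditionally on $(A_t,R_{A_t^c})$, the signs $R_{A_t}$ are uniform, and the variables $U_i/t$, $i\in A_t$, are independent and uniform. Apply Lemma \ref{lem:step} to this conditional law of $(R_{A_t},W)$ and average. By the chain rule,
\begin{align}
J(t)-J(3t/4)\leq L\int_{1/2}^1\frac{f(ts)}{\sqrt{s(s-1/2)}}\,ds.
\end{align}
Now integrate against $dt/t$ over $(0,1)$. The left side becomes $\int_{3/4}^1J(t)\,dt/t\geq J(1)/4$. On the right, $\int_0^1f(ts)\,dt/t\leq S(W)$ by \eqref{eq:beta}, and
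\begin{align}
\int_{1/2}^1\frac{ds}{\sqrt{s(s-1/2)}}=2\ln(1+\sqrt2).
\end{align}
Therefore $I(R;Y)\leq64\ln(1+\sqrt2)\,S(W)/\sigma\leq57\,S(W)/\sigma$.\qed

\section{The Gaussian chain and Gaussian width}\label{app:width}

Let $V\in\Rb^p$ be a function of $R$, with support $T$. Put
\begin{align}
I_V(\sigma):=I(R;V+\sigma N),\qquad M(V):=\int_0^\infty I_V(\sigma)\,d\sigma,\qquad\Gc(V):=\sup\Eb\ip\Gamma V,
\end{align}
where the supremum is over all couplings of $V$ with a standard Gaussian vector $\Gamma$. The functional $\Gc$ is subadditive and invariant under translations. Kantorovich duality gives
\begin{align}
\Gc(V)=\min_{h:T\to\Rb}\Big\{\Eb\max_{t\in T}\big(\ip Nt-h(t)\big)+\Eb h(V)\Big\}.\label{eq:dual}
\end{align}

Write $\mmse(b)=\Eb\|V-\Eb[V\mid bV+N]\|^2$, a nonincreasing function of $b\geq0$. The I-MMSE formula \cite{gsv} states that $I_V(\sigma)=\int_0^{1/\sigma}b\,\mmse(b)\,db$. Consequently,
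\begin{align}
\frac{\mmse(1/\sigma)}{2\sigma^2}\leq I_V(\sigma)\leq\frac{\Eb\|V\|^2}{2\sigma^2},\qquad M(V)=\int_0^\infty\mmse(b)\,db.\label{eq:immse}
\end{align}

\begin{lemma}\label{lem:width}
Every stochastic chain for $(R,V)$ has cost at least $\Gc(V)$. The Gaussian chain has cost at most $8M(V)$. Moreover, $M(V)\leq2\Gc(V)$.
\end{lemma}

\begin{proof}
Given a chain $\{V_k\}$ and a coupling $(\Gamma,V)$, take $\Gamma$ conditionally independent of $R$ and the chain given $V$. The limit of the chain at $-\infty$ is independent of $V$, and hence of $\Gamma$. Also $I(\Gamma;V_k)\leq I(V;V_k)\leq I(R;V_k)$. Applying \eqref{eq:ztl} to $X_w=\ip\Gamma w$ proves the first claim.

For the Gaussian chain, put $\sigma_k=2^{-k}$. Orthogonality and \eqref{eq:immse} give
\begin{align}
\Eb\|V_k-V_{k-1}\|^2\leq\mmse(1/\sigma_{k-1})\leq8\sigma_k^2I_V(\sigma_k).
\end{align}
Since $I(R;V_k)\leq I_V(\sigma_k)$ and $I_V$ is nonincreasing, the cost is at most $4\sum_k\sigma_kI_V(\sigma_k)\leq8M(V)$.

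The last claim is the area argument of \cite{zadik}. Let $h$ attain the minimum in \eqref{eq:dual}, and put
\begin{align}
\chi(b):=\Eb\max_{t\in T}\Big\{\ip Nt-h(t)-\frac b2\|t-V\|^2\Big\}+\Eb h(V).
\end{align}
Then $\chi(0)=\Gc(V)$, and the choice $t=V$ shows that $\chi(b)\geq0$. The maximizer $\hat t_b$ can be chosen as a function of $bV+N$. Hence, for almost every $b$,
\begin{align}
-\chi'(b)=\tfrac12\Eb\|\hat t_b-V\|^2\geq\tfrac12\mmse(b).
\end{align}
Integration gives $\Gc(V)\geq M(V)/2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:chain} and Corollary \ref{cor:uc}}\label{app:chain}

We first bound the spread of the output.

\begin{lemma}\label{lem:spread}
If $W$ is a function of $R$, then $\Eb\|W-\Eb W\|\leq S(W)$.
\end{lemma}

\begin{proof}
Let $b(R)$ be the unit vector in the direction of $W-\Eb W$, or zero if this vector vanishes. Extend $b$ to $[-1,1]^n$ affinely in each coordinate. With the notation of Appendix \ref{app:cube}, put $\psi(s)=\Eb\ip W{b(R^s)}$ for $s\in[0,1]$. Then $\psi(0)-\psi(1)=\Eb\|W-\Eb W\|$. As in \eqref{eq:russo},
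\begin{align}
-\psi'(s)=\frac1s\,\Eb\sum_{i\in A_s}R_i\ip W{\partial_ib(R^s)}.
\end{align}
Bessel's inequality gives $\sum_{i\in A_s}\|\partial_ib(R^s)\|^2\leq1$. The map $w\mapsto(\ip w{\partial_ib(R^s)})_{i\in A_s}$ is therefore 1-Lipschitz. Thus $-\psi'(s)\leq f(s)/s$, and \eqref{eq:beta} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Fix $A$. Conditionally on $R_{A^c}=r$, a stochastic chain for $(R,W)$ is a stochastic chain for $(R_A,W)$. Apply \eqref{eq:ztl} conditionally, and average over $r$ using the Cauchy--Schwarz inequality. Since $I(R_A;W_k\mid R_{A^c})\leq I(R;W_k)$, every $F_m(W)$ is at most the cost of the chain. This is the first inequality of \eqref{eq:two}.

For the second inequality, we cut the output into shells so that only $O(\ln(en))$ noise levels matter in each shell. All quantities involved are translation invariant, so assume that $\Eb W=0$.

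For $j\in\mathbb Z$, let $\eta_j$ be the piecewise linear function that equals $1$ at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. Put $\Psi_j(w)=\eta_j(\|w\|)w$ and $V_j=\Psi_j(W)$. Then $W=\sum_jV_j$, and only finitely many $V_j$ are not identically zero.

On the shell $2^j<\|w\|<2^{j+1}$, only $\Psi_j$ and $\Psi_{j+1}$ are nonzero. Their derivatives have operator norms at most $\eta_j+2$ and $\eta_{j+1}+2$. Integration along a segment gives
\begin{align}
\sum_j\|\Psi_j(w)-\Psi_j(v)\|\leq5\|w-v\|.
\end{align}
So if the maps $\phi_j$ are 1-Lipschitz, then every finite sum $\frac15\sum_j\phi_j\circ\Psi_j$ is 1-Lipschitz. Using this for each value of $(A,R_{A^c})$ gives
\begin{align}
\sum_jS(V_j)\leq5S(W).\label{eq:super}
\end{align}

Put $D_j=2^{j+1}$ and $q_j=\Pb(V_j\neq0)$. Then $\|V_j\|\leq D_j$, and summing a geometric series gives $\sum_jq_jD_j\leq8\,\Eb\|W\|$. Every value of $V_j$ has probability at least $2^{-n}$, so
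\begin{align}
H(V_j)\leq q_jn\ln2+(1-q_j)\ln\frac1{1-q_j}\leq2nq_j.
\end{align}
We bound $I_{V_j}(\sigma)$ by this entropy for $\sigma<D_j/n$, by Theorem \ref{thm:cube} for $D_j/n\leq\sigma\leq D_j$, and by \eqref{eq:immse} for $\sigma>D_j$. This gives
\begin{align}
M(V_j)\leq2q_jD_j+57\,S(V_j)\ln n+\tfrac12q_jD_j.
\end{align}
By \eqref{eq:super} and Lemma \ref{lem:spread}, $\sum_jM(V_j)\leq(20+285\ln n)S(W)$. Finally, Lemma \ref{lem:width} and subadditivity give
\begin{align}
\sqrt n\,\mathsf B(z)\leq16\,\Gc(W)\leq16\sum_j\Gc(V_j)\leq128\sum_jM(V_j)\leq C\ln(en)\,S(W).\label{eq:final}
\end{align}
Since $S(W)=\sqrt n\sum_mg_m(z)/m$, this proves \eqref{eq:two}. The remaining statement follows from $g_n(z)=\genb(z)$ and $g_m(z)\leq\gen^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uc}]
Let $h$ attain the minimum in \eqref{eq:dual} for $V=W$. Add a constant to $h$ so that $\Eb\max_t(\ip Nt-h(t))=0$. Then $h\geq0$ and $\Eb h(W)=\Gc(W)$.

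Put $K=\{t\in T:h(t)\leq\Gc(W)/\delta\}$. Markov's inequality gives $\Pb(W\in K)\geq1-\delta$, and the normalization gives $\Eb\max_{t\in K}\ip Nt\leq\Gc(W)/\delta$. For a 1-Lipschitz $\phi$, the comparison of random signs with Gaussians and the Sudakov--Fernique inequality yield
\begin{align}
\Eb\max_{t\in K}\ip R{\phi(t)}\leq\sqrt{\pi/2}\;\Eb\max_{t\in K}\ip{N'}{\phi(t)}\leq\sqrt{\pi/2}\;\Gc(W)/\delta.
\end{align}
Divide by $\sqrt n$, and bound $\Gc(W)$ using \eqref{eq:final} and $S(W)\leq\sqrt n\ln(en)\,\gen^*$.
\end{proof}

\section{Details for the parity checks: proof of Proposition \ref{prop:gap}}\label{app:gap}

Put $t=\lceil4\log_2n\rceil$ and $r_j=2t\cdot4^{j-1}$ for $1\leq j\leq J$, where $J$ is the largest index with $2r_J\leq n$. For large $n$ we have $J\geq c\ln n$ and $r_1\geq8$.

\paragraph{Choice of the matrix.} Choose an $r_J\times n$ binary matrix uniformly at random. The space $\mathbb F_2^{r_j}$ has at most $2^{tr_j}$ subspaces of codimension $t$. The probability that one of them contains some $2r_j$ columns of $H_j$ is at most
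\begin{align}
2^{tr_j}n^{2r_j}2^{-2tr_j}\leq n^{-2r_j}.
\end{align}
These bounds sum to less than one. We can therefore fix a matrix such that, for every $j$, any $2r_j$ columns of $H_j$ have rank greater than $r_j-t$. Let the algorithm be \eqref{eq:hash}.

\paragraph{The error is small on every supersample.} Up to relabeling the signs, a supersample makes the bits $x_i$ uniform on some set $A$ and fixes the others. Put $m=|A|$.

Let $c_j$ count the indices $i\in A$ whose column in $H_j$ is outside the span of the other columns indexed by $A$. The syndrome $H_jx$ determines these bits, and it is independent of each other bit in $A$. Thus $\|\Eb[R_A\mid H_jx]\|=\sqrt{c_j}$.

We always have $c_j\leq\min(m,r_j)$. If $m\geq3r_j$, at least $2r_j$ columns remain after the $c_j$ columns are removed, and they have rank greater than $r_j-t$. Restoring the removed columns raises the rank by $c_j$, so $c_j<t$.

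Let $W^j$ be $W$ with the blocks after the $j$th set to zero, and put $W^0=0$. For a 1-Lipschitz $\phi$, the difference $\phi(W^j)-\phi(W^{j-1})$ is a function of $H_jx$ and has norm at most $r_j^{-1/2}$. Telescoping gives
\begin{align}
\Eb\ip R{\phi(W)}\leq\sum_j\sqrt{c_j/r_j}\leq\sum_j\sqrt{t/r_j}+\sum_{j:\,3r_j>m}\sqrt{m/r_j}\leq\sqrt2+2\sqrt3<5.
\end{align}
By \eqref{eq:lip}, $\gen^*\leq5/\sqrt n$.

\paragraph{Every chain is costly.} Take the supersample with no frozen pair. Since $H_j$ has rank at least $r_j/2$, the $j$th block of $W$ is uniform on a set of between $2^{r_j/2}$ and $2^{r_j}$ orthogonal vectors, each of norm $r_j^{-1/2}$.

At noise level $\sigma_j=1/(2r_j)$, the probability of preferring a given wrong vector to the true one is at most $e^{-r_j}$. The block can thus be decoded with error probability at most $(2/e)^{r_j}\leq\frac12$. Fano's inequality gives
\begin{align}
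I_W(\sigma_j)\geq\frac{r_j\ln2}4-\ln2\geq\frac{r_j}{12}.
\end{align}
The intervals $(\sigma_j/4,\sigma_j)$ are disjoint and $I_W$ is nonincreasing, so
\begin{align}
M(W)\geq\sum_{j=1}^J\frac34\,\sigma_j\,\frac{r_j}{12}=\frac J{32}.
\end{align}
By Lemma \ref{lem:width}, every stochastic chain has cost at least $\Gc(W)\geq J/64\geq c\ln n$.\qed

\end{document}
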